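# On the Global Convergence and Aggregation Cost of Meta Reinforcement Learning with KL-Personalized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized meta reinforcement learning (Meta-RL) lets each task keep its own policy near a shared meta-policy, in order to escape conflicts between task gradients. However, its convergence guarantees concern stationary points or deteriorate with the diversity of the tasks. This paper proves approximate global convergence when the personalization constraint is a Kullback–Leibler (KL) penalty of weight $\lambda$. We propose an alternating algorithm whose meta-policy remembers $O(1+\lambda\log S/\varepsilon)$ steps, where $S$ is the number of states. If tasks can restart from a random state, its expected per-step objective on unseen tasks is at most $\varepsilon$ below that of the best memoryless meta-policy, for every task distribution and discount factor. We also prove a lower bound for all methods that see tasks only through approximate averages, whatever their architecture. With two actions and at most $\Delta$ possible successors per state-action pair, the optimal cost of such methods is $\Delta^{\Theta(\lambda\log S/\varepsilon)}$. The bounds match when $\Delta$ exceeds a constant, $\varepsilon$ is small relative to $\lambda$ and the reward range, the entropy weight is at most $\varepsilon$, and the effective horizon lies between a constant multiple of $\lambda\log S/\varepsilon$ and $S^{1/4}$.

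## I. Introduction

Reinforcement learning (RL) needs much data for each new problem. Meta-RL tries to spread this cost over a distribution of tasks, by learning a common initialization [2] or a policy that infers its task from a context [3]. Both approaches average updates from many tasks. When the tasks are distinct, these updates can cancel, which is known as gradient conflict.

Wang et al. [1] proposed personalization as a remedy. In their pMeta-RL algorithm, every task optimizes its own policy under a penalty for leaving the meta-policy, and a server aggregates the results. Their analysis bounds the gradient of the meta-objective, assuming bounded task diversity. But the objective is not concave, and conflicting tasks also produce a small average gradient. The main question therefore remains: *can personalization and aggregation find a globally good meta-policy for arbitrarily distinct tasks, and at what cost?*

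We answer this question for the KL constraint. The difficulty is a feedback loop. The meta-policy influences which states each task visits, and those states determine what the task contributes to the next meta-policy. We break the loop by aggregating short paths that start from random states. A uniformly random state is within $\log S$ nats of any other starting distribution, so paths of $m$ steps introduce an error of only $\lambda\log S/m$ per step. Aggregating them has a cost exponential in $m$, and we show that methods based on task averages cannot avoid this cost.

### A. Main Contributions

First, we prove approximate global convergence on unseen tasks (Theorem 1). The algorithm competes with every meta-policy that has $M$ memory states, up to an error $\lambda\log(SM)/m$ and terms that vanish with more training. It needs restarts and accurate personalized updates. It needs no assumption on task diversity or mixing, and the bound is independent of the horizon and the reward scale.

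Second, we prove an unconditional lower bound for methods that access tasks through approximate averages, that is, statistical queries (Theorem 2). It holds even when a single memoryless policy is optimal for every task. For two actions, entropy weight at most $\varepsilon$, and the parameter range of Theorem 2, the two theorems give
$$\log(\text{optimal aggregation cost})=\Theta\Big(\frac{\lambda}{\varepsilon}\,\log S\,\log\Delta\Big).$$
At fixed $\lambda/\varepsilon$, the cost is thus polynomial when the tasks share a transition graph of bounded degree, and quasi-polynomial in general.

Finally, we locate the source of this cost. A learner with whole tasks and unlimited computation competes with the best memoryless meta-policy using only polynomially many tasks (Theorem 3). On large state spaces with a covering restart distribution, aggregation can be replaced by sufficiently accurate supervised sequence prediction (Theorem 4).

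## II. Related Works

### A. Meta Reinforcement Learning

Stationarity guarantees are known for model-agnostic Meta-RL [5] and for proximal formulations [1], [6]; see [7] for a recent federated analysis. Existing optimality bounds contain an approximation error [8] or a measure of task variance [9], which further training does not remove. Generalization to unseen tasks has been studied for Bayesian Meta-RL [10], where planning is a separate problem. Optimizing one policy for several known models is already NP-hard [11].

### B. Multi-task Reinforcement Learning

Our objective is that of Distral [4], which also alternates soft Q-learning with distillation. Its gridworld experiment lets the shared policy see the previous action. Moskovitz et al. [12] study how the quality of such a default policy affects optimization. Tanaka et al. [13] analyze an alternating method for a related information cost with finite memory. They prove convergence to stationary points and exhibit multiple local optima. Our potential argument follows the analysis of the Blahut–Arimoto algorithm [14], which concerns convex problems. The use of a restart distribution goes back to [15].

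### C. Short Memory and Statistical Queries

The closest result is that of Sharan et al. [16]. They show that a window of length $O(\log M/\varepsilon)$ suffices to predict a hidden Markov model with $M$ states. They also derive a matching conditional lower bound from multi-bit parity checks. Our Lemma 2 and our use of parity checks are adapted from their ideas. In prediction, however, the data distribution is fixed and competing with a memoryless model is easy. Here the data respond to the meta-policy, and this alone causes the difficulty. Short memory also permits quasi-polynomial planning in partially observable problems under an observability condition [17], which we do not assume.

Statistical queries are due to Kearns [18]. Our correlation argument follows [19], [20].

## III. Problem Formulation

### A. Preliminaries

All tasks share a state space of size $S\ge2$, an action space of size $A\ge2$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Task $i$ has an initial distribution $\rho_i$, a transition kernel $P_i$, and rewards $r_i(s,a)\in[0,R_{\max}]$. Tasks are drawn from an unknown distribution $\mathcal P$, and $\mathbb E_i$ denotes expectation over it. Logarithms are natural unless a base is shown.

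For each $(s,a)$, a known set $\mathcal N(s,a)$ of at most $\Delta$ states contains the support of every $P_i(\cdot|s,a)$. The choice $\Delta=S$ imposes no restriction.

A policy maps a history $h_t=(s_0,a_0,\dots,s_t)$ to a distribution over actions. For a policy $p$ run in task $i$, write
$$\langle f\rangle_{i,p}=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tf(h_t,a_t),\qquad D_i(p\|\pi)=\Big\langle\log\frac p\pi\Big\rangle_{i,p}\ge0 .$$

### B. Conventional Meta-RL

Let $\Pi_M$ be the set of policies realized by controllers with $M$ hidden states. Such a controller starts from a fixed distribution over hidden states. Given its hidden state and $s_t$, it draws $a_t$ and its next hidden state. Thus $\Pi_1$ consists of the memoryless policies, and $\Pi_{2^b}$ contains every recurrent policy with $b$ bits of memory. Define
$$J_M^*=\sup_{\pi\in\Pi_M}\mathbb E_i\langle r_i\rangle_{i,\pi},\qquad J^{\rm ind}=\mathbb E_i\sup_p\langle r_i\rangle_{i,p}.$$
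Conventional Meta-RL aims at $J_M^*$. The difference $J^{\rm ind}-J_M^*$ is the return that is necessarily lost by sharing a policy in $\Pi_M$.

### C. Towards Globally Optimal Personalized Meta-RL

The framework of [1] allows a general constraint function, and its algorithms use an $\ell_2$ distance. We use the KL constraint of [4].

**Definition 1 (KL-Personalized Meta-RL).** For $\lambda>0$ and $\alpha\ge0$, let
$$F_i(p,\pi)=\langle r_i-\alpha\log p\rangle_{i,p}-\lambda D_i(p\|\pi),$$
$$\mathcal L_i(\pi)=\sup_pF_i(p,\pi),\qquad \mathcal L(\pi)=\mathbb E_i\mathcal L_i(\pi).$$
We call $\pi$ the *meta-policy*, and a maximizing $p$ the *personalized policy* of task $i$. Put $\mathcal L_M^*=\sup_{\pi\in\Pi_M}\mathcal L(\pi)$.

The entropy weight $\alpha$ is zero in the tabular formulation of [1] and positive in its soft actor-critic formulation. Since $p=\pi$ is allowed, we have $0\le\mathcal L_i\le R_{\max}+\alpha\log A$ and $\mathcal L_M^*\ge J_M^*$. Since $\mathcal L$ is an expectation over $\mathcal P$, it measures performance on unseen tasks.

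**Definition 2 (Aggregation Cost).** An *aggregation method* with budget $B$ chooses at most $B$ functions $f$ from tasks to $[-1,1]$, adaptively and possibly at random. For each, it receives a number within $1/B$ of $\mathbb E_if(i)$. It then outputs any history-dependent meta-policy $\hat\pi$. Let $\mathrm{Cost}(\varepsilon)$ be the least integer $B\ge1$ for which some method guarantees
$$\mathbb E\,\mathcal L(\hat\pi)\ge\mathcal L_1^*-\varepsilon$$
for every $\mathcal P$ and all admissible answers.

A task may use unlimited computation to evaluate $f$. For example, $f$ may be a normalized coordinate of a Q-table, of a meta-gradient, or of the weights of a personalized network. The budget then bounds the number of rounds times the model size, as well as the inverse precision of the averages.

## IV. Proposed Algorithms

In this section, we present the tabular algorithm and its analysis. We then extend it to function approximation.

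### A. Personalized Value Iteration with Short Contexts

Divide time into blocks of $m$ steps, numbered from zero. At a time $t$ in block $b$, the *context* is
$$z_t=(j;\,s_{bm},a_{bm},\dots,s_t),\qquad j=\min\{b,1\}.$$
An *$m$-block policy* depends on the history only through $z_t$.

Let $\mathcal W$ be the set of paths $(s_0,a_0,\dots,s_{m-1},a_{m-1})$ with $s_{t+1}\in\mathcal N(s_t,a_t)$. Its size is
$$K=|\mathcal W|\le S(A\Delta)^m .$$
Two distributions $\nu_0,\nu_1$ on $\mathcal W$ *induce* an $m$-block policy. In a context with flag $j$, this policy uses the conditional law under $\nu_j$ of the next action given the path so far.

Put $\tau=\alpha+\lambda$. Given an $m$-block meta-policy $\pi$ whose probabilities are bounded away from zero, the personalized Q-table solves
$$Q_i(z,a)=r_i(s,a)+\lambda\log\pi(a|z)+\gamma\,\mathbb E_{s'\sim P_i(\cdot|s,a)}\Big[\tau\log\sum_{a'}e^{Q_i(z',a')/\tau}\Big].\tag{1}$$
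Here $s$ is the last state of $z$, and $z'$ is the next context. The right side is a $\gamma$-contraction. Each task uses a deterministic routine, such as value iteration, to compute $\tilde Q_i$, and sets
$$q_i(a|z)\propto e^{\tilde Q_i(z,a)/\tau},\qquad\text{where }\|\tilde Q_i-Q_i\|_\infty\le\delta .\tag{2}$$

The task then forms two path tables:

- $d_{i,0}$ is the law of the first block under $q_i$, started from $\rho_i$.
- $d_{i,1}$ is the law of a block with flag $1$ under $q_i$, started from a *uniformly random state*.

We write $\bar d_j=\mathbb E_id_{i,j}$.

> **Algorithm 1: pMeta-RL with Short Contexts**
>
> **Input:** $m,C,N,\delta$. Let $\pi^0$ be uniform.
>
> For $c=0,\dots,C-1$:
> 1. **Personalized update.** Each of $N$ fresh tasks computes $q_i$ from $\pi^c$ by (1)–(2), and forms $d_{i,0},d_{i,1}$.
> 2. **Aggregation.** Let $\hat d_j$ be the average of these tables, for $j=0,1$.
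> 3. **Meta-policy update.** Let $\pi^{c+1}$ be induced by $\nu_j\propto\hat d_j+1/N$.
>
> **Output:** $\hat\pi$, chosen uniformly from $\pi^0,\dots,\pi^{C-1}$.

### B. Theoretical Analysis

The following theorem is proved in Appendix C.

**Theorem 1.** *For any task distribution and any $M\ge1$, put*
$$e_M=\frac{\lambda\log A}{C}+\frac{\lambda\log(SM)}{m}+\frac{2\lambda K}{N}+2\delta .$$

*(a) Algorithm 1 satisfies $\mathbb E\mathcal L(\hat\pi)\ge\mathcal L_M^*-e_M$. It also satisfies $\mathbb E\mathcal L(\hat\pi)\ge\mathcal L(\pi)-e_1$ for every $m$-block policy $\pi$.*

*(b) The personalized policy $\hat p_i$ of an unseen task under $\hat\pi$ satisfies*
$$\mathbb E\langle r_i\rangle_{i,\hat p_i}\ge J_M^*-e_M-\alpha\log A,\qquad \mathbb ED_i(\hat p_i\|\hat\pi)\le\frac{J^{\rm ind}-J_M^*+e_M+\alpha\log A}{\lambda}.$$

*Both parts remain true if $\hat d_j$ is any table within $1/(2N)$ of $\bar d_j$ in every entry.*

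**Remark 1.** The four terms of $e_M$ come from initialization, limited context, sampling of tasks, and inexact personalization. We obtain $e_M\le\varepsilon$ with
$$m=\Big\lceil\frac{4\lambda\log(SM)}{\varepsilon}\Big\rceil,\quad C=\Big\lceil\frac{4\lambda\log A}{\varepsilon}\Big\rceil,\quad N=\Big\lceil\frac{8\lambda K}{\varepsilon}\Big\rceil,\quad\delta=\frac\varepsilon8 .\tag{3}$$
If each task knows its own model, the total number of arithmetic operations is polynomial in $K$, $H$ and $(R_{\max}+\tau)/\varepsilon$. Part (b) bounds the distance to the meta-policy by the unavoidable loss from sharing. This loss can be zero even when the tasks have very different rewards and dynamics.

For two actions, the uniform meta-policy has error at most $\lambda\log2$, because $D_i(p\|\mathrm{uniform})\le\log2$. The next theorem, proved in Appendix D, gives the price of improving on it.

**Theorem 2.** *For every $\eta\in(0,1)$ there are constants $c_\eta,\Delta_\eta>0$ with the following property. Let $A=2$, $\Delta_\eta\le\Delta\le S$ and $\varepsilon>0$. Put $\bar\varepsilon=\varepsilon+\alpha\log2$ and $m_*=\lambda\log S/\bar\varepsilon$. If*
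$$\bar\varepsilon\le(1-\eta)\lambda\log2,\qquad R_{\max}\ge4\bar\varepsilon,\qquad 8m_*/\eta\le H\le S^{1/4},$$
*then*
$$\mathrm{Cost}(\varepsilon)\ge\Delta^{c_\eta m_*}.$$
*This holds even if all tasks are deterministic and one deterministic memoryless policy maximizes the return of every task.*

**Corollary 1.** *Under the conditions of Theorem 2, if $\alpha\le\varepsilon$, then*
$$\mathrm{Cost}(\varepsilon)=\Delta^{\Theta(\lambda\log S/\varepsilon)},$$
*with constants depending only on $\eta$.*

Indeed, Algorithm 1 with the parameters (3) and $M=1$ uses $2KC$ averages of precision $1/(2N)$. Moreover, $\log K\le\log S+m\log(2\Delta)$, which gives the upper bound.

**Remark 2.** Take $\alpha=0$ and $\Delta=S$. In the stated range, no aggregation method with a polynomial budget improves the guarantee of the untrained meta-policy by a constant factor. A budget of $S^{O(\log S)}$ improves it by any constant factor. The hard tasks agree on an optimal policy, but the evidence for this policy cancels in their averages.

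Theorem 2 does not cover methods that inspect individual tasks, including through exact arithmetic on small batches. Its instances are linear systems, which such a method could solve by elimination. More generally, the next theorem shows that the lower bound is not caused by a shortage of information in the tasks. It is proved in Appendix E.

**Theorem 3.** *A learner with unlimited computation and the full descriptions of $N$ independent tasks can output a history-dependent meta-policy with*
$$\mathbb E\mathcal L(\hat\pi)\ge\mathcal L_1^*-\frac{\lambda SA\,\big(1+\log(HN+2)\big)}{HN}.$$

### C. Deep Personalized Meta-RL

We now allow any countable state space. Uniform restarts are replaced by restarts from a distribution $\mu$.

**Assumption 1.** For all $i,s,a,s'$, we have $P_i(s'|s,a)\le\Lambda\mu(s')$.

In the tabular setting this holds with uniform $\mu$ and $\Lambda=S$.

Define $\bar d_j^{\rm unif}$ like $\bar d_j$, but with uniformly random actions. Let $d_j'=(\bar d_j+\bar d_j^{\rm unif})/2$, and let $\pi'$ be the policy induced by $d_0',d_1'$. Replace steps 2 and 3 of Algorithm 1 by fitting any sequence model to paths drawn from $d_0'$ and $d_1'$.

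**Theorem 4.** *Let Assumption 1 and (2) hold. Suppose that each fitted $m$-block policy $\pi^{c+1}$ is bounded away from zero and has excess log loss*
$$\mathbb E_{d_j'}\sum_{t<m}\log\frac{\pi'(a_t|z_t)}{\pi^{c+1}(a_t|z_t)}\le\epsilon_{\rm fit},\qquad j=0,1 .$$
*Then, for every $M\ge1$,*
$$\mathcal L_M^*-\mathbb E\mathcal L(\hat\pi)\le\frac{\lambda\log A}{C}+\frac{\lambda\log(\Lambda M)}{m}+2\lambda\Big(\frac1m+\frac1H\Big)\big(1+\Lambda A^m\epsilon_{\rm fit}\big)+2\delta .$$

**Remark 3.** This bound, proved in Appendix F, contains neither $S$ nor $\Delta$. For fixed $A$ and $\lambda/\varepsilon$, and $H\ge\lambda/\varepsilon$, an excess loss that is inverse polynomial in $\Lambda M$ gives error $O(\varepsilon)$. We do not claim that training a particular network attains this loss.

## V. Conclusions

We showed that, with restarts and a logarithmic context, KL-personalized Meta-RL approaches the value of the best finite-memory meta-policy on arbitrary task distributions. For two actions, small entropy weight, and the range of Theorem 2, the exponent of its cost is optimal up to a constant factor among aggregation methods. The exponent for $\alpha\gg\varepsilon$ remains open. Our results do not cover $\ell_2$ constraints on Q-tables or network weights.

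## Appendix: Proof of Main Theorems

### A. Some Useful Results

We use the chain rule and joint convexity of the KL divergence, together with three standard facts.

**Proposition 1 (Abel summation).** *Let $\beta_0\ge\beta_1\ge\dots\ge0$ be summable and let $(x_t)$ be bounded, both possibly finite sequences. If $\sum_{t<l}x_t\le y$ for all $l\ge1$, then $\sum_t\beta_tx_t\le\beta_0y$.*

**Proposition 2 (Donsker–Varadhan).** *For bounded $f$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.*

**Proposition 3.** *If $X_1,\dots,X_{N+1}\in[0,1]$ are i.i.d., then, with $0/0=0$,*
$$\mathbb E\frac{\mathbb EX_1}{1+\sum_{i\le N}X_i}=\mathbb E\frac{X_{N+1}}{1+\sum_{i\le N}X_i}\le\mathbb E\frac{X_{N+1}}{\sum_{i\le N+1}X_i}\le\frac1{N+1}.$$

### B. Some Important Lemmas

**Lemma 1.** *Let $\pi$ be an $m$-block policy bounded away from zero, and let $p_i^\pi\propto e^{Q_i/\tau}$ with $Q_i$ from (1). For every policy $p$,*
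$$\mathcal L_i(\pi)-F_i(p,\pi)=\tau D_i(p\|p_i^\pi).$$

**Lemma 2.** *For every $\pi^*\in\Pi_M$ there is an $m$-block policy $\pi^\circ$ with $\mathcal L(\pi^\circ)\ge\mathcal L(\pi^*)-\lambda\log M/m$.*

Mixing an $m$-block policy with the uniform policy, with weight $\epsilon$, lowers $\mathcal L$ by at most $\lambda\log\frac1{1-\epsilon}$. It therefore suffices to compete with $m$-block policies $\pi^\circ$ that are bounded away from zero. Fix one, and put $p_i=p_i^{\pi^\circ}$.

Let $u_{i,0}$ be the law of the first block under $p_i$. Let $u_{i,1}$ be the mixture of the laws of blocks $b\ge1$, with weights proportional to $\gamma^{bm}$. For a function $f$ of the context and action,
$$\langle f\rangle_{i,p_i}=\sum_{j=0}^1\omega_j\sum_{t<m}\gamma^t\,\mathbb E_{u_{i,j}}f(z_t,a_t),\qquad\omega_0=\frac1H,\quad\omega_1=\frac{\gamma^m}{\sum_{t<m}\gamma^t}.\tag{4}$$
Note that $\omega_1\le1/m$ and $\omega_0+\omega_1\le1$.

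Let $u_j=\mathbb E_iu_{i,j}$, and let $\bar p$ be the policy induced by $u_0,u_1$. A superscript $l$ on a path law denotes the marginal of its first $l$ state-action pairs. If a policy $\pi$ is induced by $\nu_0,\nu_1$, then the chain rule, with the nonnegative state terms dropped, gives
$$\sum_{t<l}\mathbb E_{u_j}\log\frac{\bar p(a_t|z_t)}{\pi(a_t|z_t)}\le\mathrm{KL}(u_j^l\|\nu_j^l).\tag{5}$$

**Lemma 3.** *Let Assumption 1 and (2) hold. Let $\pi^0$ be uniform, and let every $\pi^c$ be an $m$-block policy bounded away from zero. Suppose that in each round, for $j\in\{0,1\}$ and $1\le l\le m$,*
$$\mathbb E\Big[\sum_{t<l}\mathbb E_{u_j}\log\frac{\bar p(a_t|z_t)}{\pi^{c+1}(a_t|z_t)}\,\Big|\,\pi^c\Big]\le\mathrm{KL}(u_j^l\|\bar d_j^l)+y .\tag{6}$$
*Then*
$$\mathcal L(\pi^\circ)-\mathbb E\mathcal L(\hat\pi)\le\frac{\lambda\log A}{C}+\frac{\lambda\log\Lambda}{m}+\lambda(\omega_0+\omega_1)y+2\delta .$$

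**Lemma 4.** *Let $(\pi_g)$ be finitely many positive memoryless policies. Let $\pi_w$ be the history-dependent policy obtained by drawing a hidden index $g\sim w$ once and following $\pi_g$. Then*
$$\mathcal L_i(\pi_w)\ge\frac\lambda H\log\sum_gw_g\,e^{H\mathcal L_i(\pi_g)/\lambda}.$$

### C. Proof of Theorem 1

We verify (6) with $y=2K/N$. Condition on $\pi^c$, and let $w$ be a prefix of length $l$ of a path in $\mathcal W$. With sampled tasks,
$$\nu_j^l(w)\ge\frac{1+\sum_{i\le N}d_{i,j}^l(w)}{K+N}.$$
Proposition 3 then gives $\mathbb E[\bar d_j^l(w)/\nu_j^l(w)]\le1+K/N$.

With approximate averages, the table $\hat d_j+1/N$ is positive, dominates $\bar d_j$, and has mass at most $1+2K/N$. Hence $\bar d_j^l(w)/\nu_j^l(w)\le1+2K/N$.

In either case, Jensen's inequality yields
$$\mathbb E\,\mathrm{KL}(u_j^l\|\nu_j^l)\le\mathrm{KL}(u_j^l\|\bar d_j^l)+2K/N .$$
Together with (5), this proves (6). Part (a) follows from Lemma 3 with $\Lambda=S$ and from Lemma 2.

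For part (b), combine part (a) with $\mathcal L_M^*\ge J_M^*$ and
$$\mathcal L_i(\hat\pi)\le\langle r_i\rangle_{i,\hat p_i}+\alpha\log A-\lambda D_i(\hat p_i\|\hat\pi).$$
The first claim uses $D_i\ge0$. The second uses $\mathbb E\langle r_i\rangle_{i,\hat p_i}\le J^{\rm ind}$. ∎

### D. Proof of Theorem 2

We take $\Delta_\eta$ sufficiently large throughout, so that $S$ is also large.

*Step 1: Parameters.* Put
$$\kappa=\lfloor\tfrac13\log_2S\rfloor,\qquad n=\min\{\lfloor\Delta/2\rfloor,2^\kappa\},\qquad W=\lambda\kappa\log2,$$
$$k=\lceil(1-\eta/2)W/\bar\varepsilon\rceil,\qquad T=\lceil(H/k)\log(8/\eta)\rceil .$$
The hypotheses imply
$$k\ge(1+\eta/2)\kappa,\qquad m_*/8\le k\le m_*\le\eta H/8,\qquad n\ge\Delta^{1/4}.$$
They also give $(T+1)k\le H(1+\log(8/\eta))$, and hence $T\le2^\kappa$.

Choose $\beta\in(0,1/2)$ whose binary entropy satisfies $h_2(\beta)<1-(1+\eta/2)^{-1}$. There is a matrix $G\in\mathbb F_2^{\kappa\times k}$ such that $v^\top G$ has at least $\beta k$ nonzero entries for every $v\ne0$. Indeed, a uniformly random matrix fails with probability at most $2^{\kappa-k(1-h_2(\beta))}<1$. We may assume $n^{\beta/4}\ge8$.

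*Step 2: Tasks.* Stage $b$ consists of the times $(b-1)k,\dots,bk-1$. A task specifies an index $j_t\in\{1,\dots,n\}$ for each $t<kT$, and a target $y_b\in\mathbb F_2^\kappa$ for each $b\le T$. Stage $b$ *succeeds*, written $X_b=1$, if its action vector $\mathbf a\in\mathbb F_2^k$ satisfies $G\mathbf a=y_b$. Otherwise $X_b=0$.

The state records the time, the current index, the partial sum of $G\mathbf a$ in the current stage, and whether the previous stage succeeded. If stage $b$ succeeds, each step of stage $b+1$ pays
$$\frac{W}{\sum_{t<k}\gamma^t}\le\frac{2W}{k}\le4\bar\varepsilon .$$
Stage $T+1$ only delivers this payment, and is followed by an absorbing state. There are no other rewards. Thus the success of stage $b$ has discounted value $\gamma^{bk}W$, and $0\le\mathcal L_i\le5\bar\varepsilon$.

The tasks are deterministic and use at most $2(T+1)kn2^\kappa+1\le S$ states. Any remaining states are absorbing. Only the next index and the success flag depend on the task, so each state-action pair has at most $2n\le\Delta$ possible successors.

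Under the distribution $\mathcal P_0$, all indices and targets are independent and uniform. For $x\in\mathbb F_2^{kT\times n}$, the distribution $\mathcal P_x$ has independent uniform indices and
$$y_b=G\,(x_{t,j_t})_{t\in\text{stage }b}.$$
We mark the corresponding objectives and expectations by superscripts $0$ and $x$.

The memoryless policy $\pi_x$ that plays $x_{t,j}$ at time $t$ and index $j$ succeeds in every stage of every task from $\mathcal P_x$. It therefore maximizes every return, and
$$\mathcal L^x(\pi_x)\ge\Gamma W,\qquad\text{where }\ \Gamma=(1-\gamma)\sum_{b=1}^T\gamma^{bk}.\tag{7}$$

*Step 3: Every meta-policy is poor for $\mathcal P_0$.* Fix any history-dependent $\pi$, and any policies $p_i$ with $D_i(p_i\|\pi)<\infty$. Let $I_b\ge0$ be the expected sum of $\log(p_i/\pi)$ over stage $b$, when $i\sim\mathcal P_0$ and $p_i$ is run.

If $\pi$ is run instead, the history through the last action of stage $b$ is independent of $y_b$. The variables $X_b$ are then independent Bernoulli variables of mean $2^{-\kappa}$. Consequently, $\mathbb E\,2^{\kappa(X_1+\dots+X_l)}\le2^l$ under $\pi$.

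Apply Proposition 2 to the two joint laws of the task and the first $l$ stages. Their divergence is $I_1+\dots+I_l$, so for every $l\le T$,
$$\sum_{b\le l}\big[(\kappa\,\mathbb EX_b-1)\log2-I_b\big]\le0,$$
where $\mathbb EX_b$ is taken under the policies $p_i$. Each step has nonnegative expected divergence. Using this and Proposition 1,
$$\mathbb E^0D_i(p_i\|\pi)\ge(1-\gamma)\sum_{b=1}^T\gamma^{bk}I_b\ge(1-\gamma)\sum_{b=1}^T\gamma^{bk}(\kappa\,\mathbb EX_b-1)\log2 .$$
The average return is $(1-\gamma)W\sum_b\gamma^{bk}\mathbb EX_b$, and the entropy term is at most $\alpha\log2$. Therefore
$$\mathcal L^0(\pi)\le\Gamma W/\kappa+\alpha\log2 .\tag{8}$$

We have $\Gamma\ge\gamma^k(1-\gamma^{kT})/k\ge(1-\eta/4)/k$. We also have $W/k\ge(1-1/k)\bar\varepsilon/(1-\eta/2)$. Since $k\ge\kappa$ and $\kappa$ is large, it follows that $\Gamma W(1-1/\kappa)\ge(1+\eta/8)\bar\varepsilon$. By (7) and (8), for all $x$ and $\pi$,
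$$\mathcal L^x(\pi_x)-\mathcal L^0(\pi)\ge\varepsilon+\eta\bar\varepsilon/8 .\tag{9}$$

*Step 4: Averages hide $x$.* Let $\ell_x=\mathcal P_x/\mathcal P_0$ be the likelihood ratio. Expanding the indicator of a linear system in characters gives
$$\mathbb E^0[\ell_x\ell_{x'}]=\prod_{b=1}^T2^\kappa\Pr\big[G(x_{t,j_t}+x'_{t,j_t})_{t\in\text{stage }b}=0\big]=\prod_{b=1}^T(1+\chi_b),$$
where
$$\chi_b=\sum_{v\ne0}\ \prod_{t\in\text{stage }b:\ (v^\top G)_t=1}\theta_t,\qquad\theta_t=\frac1n\sum_{j=1}^n(-1)^{x_{t,j}+x'_{t,j}}.$$
Here the columns of $G$ are indexed by the times of the stage.

For independent uniform $x,x'$, the variables $\theta_t$ are independent and $\mathbb E|\theta_t|\le n^{-1/2}$. Thus the $\chi_b$ are independent, with $\mathbb E|\chi_b|\le2^\kappa n^{-\beta k/2}$. Hence
$$\mathbb E_{x,x'}\big|\mathbb E^0[\ell_x\ell_{x'}]-1\big|\le(1+2^\kappa n^{-\beta k/2})^T-1\le2\cdot4^\kappa n^{-\beta k/2}\le n^{-\beta k/4}.$$

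Put $\zeta=n^{-\beta k/8}$. Given $f$ with $|f|\le1$, let $\sigma_x$ be the sign of $\mathbb E^xf-\mathbb E^0f$. By the Cauchy–Schwarz inequality and the last display,
$$\mathbb E_x|\mathbb E^xf-\mathbb E^0f|=\mathbb E^0\big[f\cdot\mathbb E_x\sigma_x(\ell_x-1)\big]\le\zeta .\tag{10}$$

*Step 5: Conclusion.* Consider a method with budget $B\le n^{\beta k/32}$. Under $\mathcal P_x$, answer a query $f$ by $\mathbb E^0f$ whenever this is admissible, and by $\mathbb E^xf$ otherwise.

Fix the method's random seed. Let $\tilde\pi$ be its output when every answer is $\mathbb E^0f$. Neither $\tilde\pi$ nor the queries of this run depend on $x$. By (10), Markov's inequality and a union bound, the actual run differs from it for at most a fraction $B^2\zeta$ of the $x$.

Applying (10) also to $f(i)=\mathcal L_i(\tilde\pi)/(5\bar\varepsilon)$, we get
$$\mathbb E_x\mathcal L^x(\hat\pi)\le\mathcal L^0(\tilde\pi)+5\bar\varepsilon\zeta(1+B^2)\le\mathcal L^0(\tilde\pi)+\eta\bar\varepsilon/16 .$$
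Combine this with (9) and average over the seed. For some $x$, the method's expected error exceeds $\varepsilon$. Hence
$$\mathrm{Cost}(\varepsilon)>n^{\beta k/32}\ge\Delta^{\beta m_*/1024}.$$
∎

### E. Proof of Theorem 3

We use Vovk's aggregating algorithm [21]. Put $n=\lceil HN\rceil$. Let $(\pi_g)_{g\in\mathcal G}$ be the memoryless policies whose rows are proportional to vectors in $\{1,\dots,n+1\}^A$. Then $|\mathcal G|\le(n+1)^{SA}$.

For $\pi\in\Pi_1$, the policy proportional to $\lfloor n\pi\rfloor+1$ is at least $\pi/(1+A/n)$ in every entry. Therefore $\max_g\mathcal L(\pi_g)\ge\mathcal L_1^*-\lambda A/n$.

For $k=1,\dots,N$, let $w_g^k\propto\exp\big(\frac H\lambda\sum_{i<k}\mathcal L_i(\pi_g)\big)$. The lower bounds in Lemma 4 telescope, so for every $g$,
$$\sum_{k=1}^N\mathcal L_k(\pi_{w^k})\ge\sum_{k=1}^N\mathcal L_k(\pi_g)-\frac\lambda H\log|\mathcal G| .$$
Task $k$ is independent of $w^k$. Output $\pi_{w^k}$ for a uniformly random $k$. Taking expectations shows that its error is at most $\lambda A/n+\lambda SA\log(n+1)/(HN)$, which proves the claim. ∎

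### F. Proof of Theorem 4

Fix a round, $j$ and $l$, and put
$$Z=\sum_{t<l}\log\frac{\pi'(a_t|z_t)}{\pi^{c+1}(a_t|z_t)} .$$
Since $d_j'\ge\bar d_j/2$, inequality (5) applied to $\pi'$ gives
$$\sum_{t<l}\mathbb E_{u_j}\log\frac{\bar p}{\pi^{c+1}}\le\mathrm{KL}(u_j^l\|\bar d_j^l)+\log2+\mathbb E_{u_j}Z .$$

Under $d_j'$, actions follow $\pi'$. Hence $\mathbb E_{d_j'}e^{-Z}\le1$. Also $\mathbb E_{d_j'}Z\le\epsilon_{\rm fit}$, because every term of the excess loss has nonnegative expectation. The nonnegative variable $Y=Z-1+e^{-Z}$ therefore satisfies $\mathbb E_{d_j'}Y\le\epsilon_{\rm fit}$.

The starting law of $u_{i,1}$ is a mixture of rows of $P_i$. Assumption 1 thus gives $u_j\le\Lambda A^m\bar d_j^{\rm unif}\le2\Lambda A^md_j'$ for both $j$. Since $Z\le1+Y$,
$$\mathbb E_{u_j}Z\le1+2\Lambda A^m\epsilon_{\rm fit}.$$
So (6) holds with $y=2+2\Lambda A^m\epsilon_{\rm fit}$. Apply Lemmas 2 and 3, with $\omega_0+\omega_1\le1/H+1/m$. ∎

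### G. Proof of Important Lemmas

**1) Proof of Lemma 1.** Let $V(z)=\tau\log\sum_ae^{Q_i(z,a)/\tau}$, which is bounded. By (1),
$$r_i+\lambda\log\pi-\tau\log p=V(z)-\gamma\,\mathbb EV(z')-\tau\log\frac{p}{p_i^\pi}.$$
Summing along a trajectory of $p$ gives
$$F_i(p,\pi)=(1-\gamma)\,\mathbb EV(z_0)-\tau D_i(p\|p_i^\pi).$$
The divergence is nonnegative and vanishes at $p=p_i^\pi$. So the first term equals $\mathcal L_i(\pi)$. ∎

**2) Proof of Lemma 2.** Let $\pi^\circ$ run the controller of $\pi^*$, but redraw its hidden state uniformly at the start of every block $b\ge1$. This is an $m$-block policy, and it agrees with $\pi^*$ in block $0$.

Consider the first $l$ steps of a later block. Let $g_v$ be the probability that the controller produces their actions, when started in hidden state $v$ and given their states. Taking products over these steps,
$$\prod_t\pi^*(a_t|h_t)=\sum_v\Pr(v\,|\,h_{bm})\,g_v\le\sum_vg_v=M\prod_t\pi^\circ(a_t|z_t).$$
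By Proposition 1, the discounted sum of $\log(\pi^*/\pi^\circ)$ over block $b$ is at most $\gamma^{bm}\log M$, on every path that $\pi^*$ can produce. Summing over $b\ge1$ gives
$$D_i(p\|\pi^\circ)\le D_i(p\|\pi^*)+\omega_1\log M$$
whenever the right side is finite. Since $\omega_1\le1/m$, the lemma follows. ∎

**3) Proof of Lemma 3.** For an $m$-block policy $\pi$, define
$$\Phi(\pi)=\lambda\,\mathbb E_i\Big\langle\log\frac{\bar p}{\pi}\Big\rangle_{i,p_i}.$$
By (4), this is a nonnegative combination of conditional KL divergences. Thus $\Phi\ge0$, and $\Phi(\pi^0)\le\lambda\log A$.

We first bound the effect of aggregation. The laws $u_{i,0}$ and $d_{i,0}$ have the same starting distribution. The starting law of $u_{i,1}$ is a mixture of rows of $P_i$, so its divergence from $\mu$ is at most $\log\Lambda$. Within a block, $u_{i,j}$ and $d_{i,j}$ use the same transitions. Joint convexity and the chain rule give
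$$\mathrm{KL}(u_j^l\|\bar d_j^l)\le\mathbb E_i\mathrm{KL}(u_{i,j}^l\|d_{i,j}^l)\le j\log\Lambda+\mathbb E_i\sum_{t<l}\mathbb E_{u_{i,j}}\log\frac{p_i(a_t|z_t)}{q_i(a_t|z_t)}.$$
Combine this with (6), and apply Proposition 1 with weights $\gamma^t$. Summing over $j$ as in (4),
$$\mathbb E[\Phi(\pi^{c+1})\,|\,\pi^c]\le\lambda\,\mathbb E_iD_i(p_i\|q_i)+\lambda\omega_1\log\Lambda+\lambda(\omega_0+\omega_1)y .\tag{11}$$

Next we bound the effect of personalization. By (2), $|\log(p_i^{\pi^c}/q_i)|\le2\delta/\tau$. Also,
$$\mathbb E_iF_i(p_i,\pi^c)=\mathcal L(\pi^\circ)+\Phi(\pi^\circ)-\Phi(\pi^c)\ge\mathcal L(\pi^\circ)-\Phi(\pi^c).$$
Using $\lambda\le\tau$ and Lemma 1, we obtain
$$\lambda\,\mathbb E_iD_i(p_i\|q_i)\le\tau\,\mathbb E_iD_i(p_i\|p_i^{\pi^c})+2\delta\le\mathcal L(\pi^c)-\mathcal L(\pi^\circ)+\Phi(\pi^c)+2\delta .\tag{12}$$

Substitute (12) into (11) and take expectations, which are finite by induction on $c$. This gives
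$$\mathcal L(\pi^\circ)-\mathbb E\mathcal L(\pi^c)\le\mathbb E\Phi(\pi^c)-\mathbb E\Phi(\pi^{c+1})+\frac{\lambda\log\Lambda}{m}+\lambda(\omega_0+\omega_1)y+2\delta .$$
Averaging over $c=0,\dots,C-1$ proves the lemma. ∎

**4) Proof of Lemma 4.** Let $p_g$ be the personalized policy of task $i$ for $\pi_g$. For a distribution $v$ on the indices, let $p_v$ be the corresponding mixture of the $p_g$. Its return is the $v$-average of their returns. Its entropy at each step is at least the $v$-average of their entropies, since conditioning on $g$ cannot increase entropy.

Write $\mathbb P_l^p$ for the law of the first $l$ steps under a policy $p$. Discarding the index $g$ cannot increase divergence, so
$$\mathrm{KL}(\mathbb P_l^{p_v}\|\mathbb P_l^{\pi_w})\le\mathrm{KL}(v\|w)+\sum_gv_g\,\mathrm{KL}(\mathbb P_l^{p_g}\|\mathbb P_l^{\pi_g}).$$
Proposition 1 now gives
$$F_i(p_v,\pi_w)\ge\sum_gv_g\mathcal L_i(\pi_g)-\frac\lambda H\,\mathrm{KL}(v\|w).$$
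Choosing $v_g\propto w_ge^{H\mathcal L_i(\pi_g)/\lambda}$ proves the lemma. ∎
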